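# Bounding Carryover by Autocorrelation in Monotone Switchback Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

In monotone systems, switchback experiments tend to understate the treatment effect. To say by how much, existing analyses assume that the system forgets its past quickly under the new policy, which has not yet been run. We derive such forgetting from the autocovariance of one metric under the old policy. We study discrete-time systems whose state, possibly hidden, multidimensional and nonstationary, is a non-decreasing function of independent inputs. The metric is the sum of the state coordinates, and each input affects it within a bounded delay or not at all. The treatment changes the law of the inputs. Suppose the control autocovariance decays at exponential rate $\gamma$, and some Rényi divergence of order above one between treated and control inputs is uniformly below $\gamma$. We prove that carryover then decays exponentially under every switching schedule. This covers state-dependent treatments that satisfy Lipschitz and overlap conditions. For a fixed Gaussian shift with relative entropy $\kappa<\gamma$, the worst-case decay rate is exactly $(\sqrt\gamma-\sqrt\kappa)^2$, attained by a single-server queue. For such shifts the threshold also governs inference. If $\kappa<\gamma$ and the model constants are known, there are two-sided confidence intervals of width $\mathcal O(\sqrt{\log T/T})$ over a horizon $T$. If $\kappa>\gamma$, or if monotonicity is dropped, no design admits a uniformly consistent estimator.

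## 1 INTRODUCTION

A switchback experiment compares two policies by alternating them on one system. Each policy inherits the state left by the other, and this *carryover* biases the comparison. Blanchet et al. (2026) showed that monotone dynamics determine the sign of the leading bias term: the difference-in-means (DM) estimator falls short of the true effect. The size of the shortfall depends on how fast the system forgets. Their bounds, like most in the literature, take a mixing rate under both policies as given.

**A Calibration Step.** Before an experiment, a platform only has data from the control policy. In their ride-sharing study, Blanchet et al. fit an Ornstein–Uhlenbeck (OU) process to detrended historical trip counts. They then use the fitted rate of mean reversion as the rate at which a hypothetical treatment takes hold. They close by proposing serial dependence as a basis for correcting the bias.

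In the OU model one parameter governs both autocorrelation and carryover, but in general the two are different. A system can have nearly uncorrelated outcomes and still remember a treatment for most of the experiment. Even a monotone system, such as a queue, can mix under control and become unstable under treatment.

**Main Contributions.** We ask *when autocorrelation under control limits the carryover of an untried treatment*. In the monotone input model of Section 2, the answer compares the decay rate $\gamma$ of the control autocovariance with the size of the treatment, measured by a divergence between input laws.

- **Carryover Bound.** If a state-independent treatment has Rényi divergence of order $\alpha>1$ at most $d<\gamma$, carryover decays at rate $(1-1/\alpha)(\gamma-d)$ under every schedule (Theorem 1). We assume nothing about mixing under treatment, and the treatment need not dominate the control.
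- **Feedback Treatments.** The condition $d<\gamma$ also gives exponential decay when the treatment reacts to the hidden state, under Lipschitz and overlap conditions (Theorem 2). The feedback need not be monotone.
- **An Extremal System.** For scalar inputs with a monotone likelihood ratio having all moments finite, a single-server queue attains the rate in Theorem 1 (Theorem 3). For time-homogeneous systems with upward Gaussian shifts, control autocorrelation bounds the carryover rate from both sides (Corollary 1).
- **A Threshold for Inference.** When $d<\gamma$, we obtain finite-sample two-sided confidence intervals (Theorem 4). For Gaussian shifts with relative entropy $\kappa>\gamma$, uniformly consistent estimation is impossible, even with adaptive designs. Without monotonicity it is impossible for every $\kappa>0$ (Theorem 5).

**Related Work.** We draw on three lines of work: (i) carryover in switchbacks, (ii) positive dependence, and (iii) change of measure and coupling.

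Bojinov et al. (2023) assume that carryover has finite order. Hu and Wager (2022) and Jia et al. (2023) assume uniform contraction in total variation of a hidden state under every policy. Liu and Zhong (2026) test for carryover using experimental data, and Xiong et al. (2024) select designs using earlier experiments. Wen et al. (2024) study how carryover and autocorrelation jointly affect the choice of design. Monotonicity has been used to sign the bias or to obtain one-sided bounds (Choi, 2017; Johari et al., 2024; Blanchet et al., 2026). We know of no earlier result that derives the decay of carryover in nonlinear systems from control autocovariances. Our assumptions and those of Hu and Wager are not nested.

Covariances control other forms of dependence among increasing functions of independent variables; see Harris (1960) and Newman (1980). Lemma 1 is an elementary one-coordinate relative of Talagrand's (1996) correlation inequality. Measuring dependence by resampling one input follows Wu (2005).

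Fluctuation–response inequalities (Dechant and Sasa, 2020) bound the size of a response using fluctuations and relative entropy. We need to bound its duration, which is where monotonicity enters. Lemma 2 is a sequential form of the Rényi bound of Atar et al. (2015), and the resulting exponent has the form of the strong converse exponent of Han and Kobayashi (1989). Exponential convergence rates for a queue under one policy are classical (Heathcote, 1967). Theorem 2 uses Nummelin's (1978) splitting, in the spirit of regeneration for chains with long memory (Comets et al., 2002).

## 2 SWITCHBACK EXPERIMENTS

Section 2.1 gives the model and its assumptions. Section 2.2 defines carryover and the estimand.

### 2.1 A Monotone Input Model

**Notation.** We write $\|\cdot\|$ for the $\ell^1$ norm. For $\alpha>1$, the Rényi divergence is
$$D_\alpha(Q\|P)=\frac1{\alpha-1}\log\int\Big(\frac{dQ}{dP}\Big)^\alpha dP,$$
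and it is infinite unless $Q\ll P$. If it is finite for some $\alpha>1$, it decreases to the relative entropy as $\alpha\downarrow1$.

**Inputs.** In each period $t\in\mathbb Z$ the system receives an input $\xi_t\in\mathbb R^m$, such as a vector of demand and supply shocks. Under control, all the variables $\xi_{t,i}$ are independent, and $\xi_t$ has law $P_t$. Let $\mathcal F_t=\sigma(\xi_u:u\le t)$.

**State and Metric.** The state is $V_t=f_t(\ldots,\xi_{t-1},\xi_t)\in\mathbb R^p$, where $f_t$ is a Borel map and $V_t$ is square integrable under control. The *metric* is $X_t=\sum_jV_{t,j}$. The state need not be Markov, and neither it nor the inputs need be observed. The maps $f_t$ may vary arbitrarily with $t$, which allows trends and seasonality.

**Two Policies.** A *schedule* is a sequence $z\in\{0,1\}^{\mathbb Z}$ with $z_t=0$ for $t\le0$. Given $\mathcal F_{t-1}$, the input $\xi_t$ has law $P_t$ if $z_t=0$ and law $Q_t(\cdot\mid V_{t-1})$ if $z_t=1$. The treatment is *fixed* if $Q_t$ does not depend on the state. We write $\mathbb E_z$ for expectation under $z$, $\mathbb E_0$ for pure control, and $\mathbb E_1$ for treatment in all periods $t\ge1$.

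**Rewards.** The reward is $Y_t=r_{t,z_t}(V_t)$, where $r_{t,0}$ and $r_{t,1}$ are 1-Lipschitz maps from $\mathbb R^p$ to $[0,1]$.

**Assumption 1** (Monotonicity). *Each coordinate of $f_t$ is non-decreasing in the inputs.*

Let $X_t^{(u,i)}$ be the metric obtained when $\xi_{u,i}$ is replaced by an independent copy. The *influence* of this input at time $t$ is
$$\mathrm{Inf}_{u,i}(t)=\mathbb E_0\big|X_t-X_t^{(u,i)}\big|.$$

**Assumption 2** (Bounded delay). *There are $a>0$ and $w\ge0$ such that, for each $(u,i)$, either $\mathrm{Inf}_{u,i}(t)=0$ for all $t$, or $\mathrm{Inf}_{u,i}(s)\ge a$ for some $s\in[u,u+w]$.*

**Assumption 3** (Control autocovariance). *There are $K,\gamma>0$ such that $|\mathrm{Cov}_0(X_s,X_t)|\le Ke^{-\gamma|t-s|}$ for all $s,t$.*

**Assumption 4** (Treatment size). *There are $\alpha>1$ and $d<\infty$ such that $D_\alpha(Q_t(\cdot\mid v)\|P_t)\le d$ for all $t,v$.*

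Throughout, we put
$$q=1-\frac1\alpha,\qquad K_1=\frac{4mKe^{\gamma w}}a.$$

**Remark 1.** Assumptions 1–3 concern the control policy only. A stochastically monotone chain on $\mathbb R$ has non-decreasing updates in its quantile representation, with uniform inputs. Other examples of Assumption 1 are vector autoregressions with non-negative coefficients, and parallel queues with common demand and services entered with a minus sign. Assumption 2 excludes arbitrarily long pure delays, such as $X_t=\xi_{t-L}$, which no autocovariance can reveal. It holds automatically, for some $a$ and $w$, in every time-homogeneous system.

### 2.2 Carryover and the Treatment Effect

**Definition 1** (Carryover). *For $k\ge1$, let*
$$b(k)=\sup\big|\mathbb E_zY_t-\mathbb E_{z'}Y_t\big|,\qquad \beta(k)=\sup\mathbb E_z\big|\mathbb E_z[Y_t\mid\mathcal F_{t-k}]-\mathbb E_{z'}Y_t\big|.$$
*Both suprema are over all $t$ and all schedules $z,z'$ that agree on $(t-k,t]$.*

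Both functions are non-increasing, and $b\le\beta$. Our main upper bounds are for $\beta$ and our lower bounds are for $b$.

**Treatment Effect.** The estimand over a horizon $T$ is
$$\tau_T=\frac1T\sum_{t=1}^T\big(\mathbb E_1Y_t-\mathbb E_0Y_t\big).$$

**Remark 2.** Suppose the system is time-homogeneous and $b(k)\to0$. Then $\tau_T$ converges to a steady-state effect $\tau$. After $k$ periods of one policy, the mean reward is within $b(k)$ of that policy's steady-state value. Hence the DM estimator for an alternating design with $k$ washout periods has bias at most $2b(k)$ for $\tau$.

## 3 CARRYOVER BOUNDS

Section 3.1 gives two inequalities. Sections 3.2 and 3.3 apply them to fixed and feedback treatments. Section 3.4 treats a case in which one lag of the autocovariance suffices. Proofs are in Appendix A.

### 3.1 From Covariance to Influence

Monotonicity prevents the contributions of different inputs to a covariance from cancelling. An input that affects the metric at two times must therefore correlate the two values.

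**Lemma 1.** *Under Assumption 1, for all $s,t,u,i$,*
$$\mathrm{Cov}_0(X_s,X_t)\ge\tfrac14\,\mathrm{Inf}_{u,i}(s)\,\mathrm{Inf}_{u,i}(t).$$
*Under Assumptions 1–3, $\sum_i\mathrm{Inf}_{u,i}(t)\le K_1e^{-\gamma(t-u)}$ for all $u\le t$.*

Long memory is thus rare under control. The next lemma limits how much a treatment can amplify a rare event.

**Lemma 2.** *Let the inputs be adapted to a filtration $(\mathcal G_t)$. Suppose that, for every $v$, the conditional law of $\xi_v$ given $\mathcal G_{v-1}$ has $D_\alpha(\cdot\|P_v)\le d$ almost surely. Then every $[0,1]$-valued function $H$ of $\xi_u,\ldots,\xi_t$ satisfies*
$$\mathbb E[H\mid\mathcal G_{u-1}]\le\big(e^{d(t-u+1)}\,\mathbb E_0H\big)^q.$$

### 3.2 Fixed Treatments

**Theorem 1.** *Suppose Assumptions 1–4 hold with $d<\gamma$ and the treatment is fixed. Let $\lambda=q(\gamma-d)$. Then for all $k\ge1$,*
$$\beta(k)\le\frac{2(K_1e^d)^q}{1-e^{-\lambda}}\,e^{-\lambda k}.$$

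**Remark 3.** The bound is uniform in the length of earlier treatment runs, although the divergence accumulated over those runs is unbounded. It does not involve the dimension $p$, and $m$, $K$ and $a$ affect the required washout only through their logarithms. For a time-invariant pair $(P,Q)$ with some finite Rényi divergence, a suitable $\alpha$ exists exactly when the relative entropy of $Q$ from $P$ is less than $\gamma$.

### 3.3 Feedback Treatments

Pricing and dispatch rules usually depend on the state. A difference in states then causes a difference in later inputs, which can renew the difference in states. The same threshold nevertheless applies.

**Assumption 5** (Regular feedback). *There are $\Lambda<\infty$, $\varepsilon>0$ and probability laws $R_t$ with $D_\alpha(R_t\|P_t)\le d$ such that, for all $t,v,v'$,*
$$\|Q_t(\cdot\mid v)-Q_t(\cdot\mid v')\|_{\rm TV}\le\Lambda\|v-v'\|,\qquad Q_t(\cdot\mid v)\ge\varepsilon R_t.$$

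For example, let $P_t=\mathcal N(0,I)$ and $Q_t(\cdot\mid v)=\mathcal N(\mu(v),I)$ with $\mu$ bounded and Lipschitz. Then $R_t$ can be taken to be $P_t$ conditioned on a large ball.

**Theorem 2.** *Suppose Assumptions 1–5 hold with $d<\gamma$. There are $B<\infty$ and $\lambda>0$, computable from $(\alpha,d,\gamma,K_1,\Lambda,\varepsilon)$ alone, such that $\beta(k)\le Be^{-\lambda k}$ for all $k\ge1$.*

**Remark 4.** We do not claim that this rate is sharp. Some overlap condition is needed. Let $V_t=\xi_t$ be independent fair bits under control, let $Y_t=V_t$, and let the treatment repeat the previous bit. Then $d=\log2$ and $\gamma$ can be arbitrarily large, but $\beta(k)\ge1/2$ for all $k$.

### 3.4 A Bound from a Single Lag

Assumption 3 involves all lags. For Markov systems that count things, such as jobs or drivers, one lag bounds the bias over a finite horizon.

**Proposition 1.** *Suppose Assumptions 1, 2 and 4 hold with $w=0$ and the treatment is fixed. Suppose also that $V_t\in\mathbb Z^p$ is a function of $(V_{t-1},\xi_t)$. Let $c_k=\sup_u\mathrm{Cov}_0(X_u,X_{u+k})$ for some $k\ge1$. If $t\le T$ and $z,z'$ agree on $(t-k,t]$, then*
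$$|\mathbb E_zY_t-\mathbb E_{z'}Y_t|\le2T\Big(\frac{4m\,c_k\,e^{d(k+1)}}a\Big)^q.$$

## 4 A STYLIZED MODEL

Section 4.1 shows that a queue attains the rate of Theorem 1. Section 4.2 specializes to Gaussian inputs. Proofs are in Appendix B.

### 4.1 The Single-Server Queue

Let $P\ne Q$ be equivalent laws on $\mathbb R$ with non-decreasing likelihood ratio $\ell=dQ/dP$. Assume that $\psi(\alpha)=\log\int\ell^\alpha dP$ is finite for all $\alpha>0$. The relative entropy is $\kappa=\psi'(1)$. For $\alpha\ge1$, define
$$\gamma_\alpha=\alpha\psi'(\alpha)-\psi(\alpha),\qquad\lambda_\alpha=(\alpha-1)\psi'(\alpha)-\psi(\alpha).$$
For a Gaussian shift or an increase in a Poisson rate, $\gamma_\alpha$ takes every value in $[\kappa,\infty)$.

Take $P_t=P$ and $Q_t=Q$. Consider the workload and busy indicator
$$W_t=\big(W_{t-1}+\log\ell(\xi_t)-\psi'(\alpha)\big)^+,\qquad Y_t=X_t=V_t=\mathbf 1\{W_t>0\},$$
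with $W$ stationary under control before the experiment.

**Theorem 3.** *This system satisfies Assumptions 1–3 with $\gamma=\gamma_\alpha$.*

*(a) If $\alpha>1$, then*
$$\lim_{k\to\infty}-\frac1k\log b(k)=\lambda_\alpha=\Big(1-\frac1\alpha\Big)\big(\gamma_\alpha-D_\alpha(Q\|P)\big).$$

*(b) If $\alpha=1$, then $\gamma_1=\kappa$ and $\inf_kb(k)>0$.*

For any such pair $(P,Q)$, Assumptions 1–3 therefore force carryover to vanish *if and only if* $\kappa<\gamma$. The extremal workload is a monotone chain on the line with ordered policies and a bounded monotone reward, a discrete-time version of the structure studied by Blanchet et al. (2026).

### 4.2 Gaussian Inputs

**Corollary 1.** *Consider a time-homogeneous system satisfying Assumption 1, with $Y_t=X_t=V_t\in[0,1]$. Let $P=\mathcal N(0,I)$ and $Q=\mathcal N(\mu,I)$, where every $\mu_i>0$, and put $\kappa=\frac12\sum_i\mu_i^2$. Define*
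$$\gamma^*=\liminf_{k\to\infty}-\frac1k\log\mathrm{Cov}_0(X_0,X_k),\qquad\lambda^*=\liminf_{k\to\infty}-\frac1k\log b(k).$$
*Then*
$$\big(\sqrt{\gamma^*}-\sqrt\kappa\big)_+^2\le\lambda^*\le\gamma^*.$$
*For every $\gamma^*\in(\kappa,\infty)$, each endpoint is attained by a system with $m=1$.*

In this setting, exponential decay of the control autocovariance is necessary for exponential decay of carryover, and the two rates agree in the limit of small treatments.

**The Ride-Sharing Calibration.** Consider an OU process with reversion rate $\theta$ and volatility $\sigma$, sampled at period boundaries. Raising its mean by $\tau$ is a Gaussian input shift with $\kappa\le\theta^2\tau^2/(2\sigma^2)$ per unit time, while $\gamma=\theta$. Thus $\sqrt{\kappa/\gamma}\le\tau/(2\,\mathrm{sd})$, where $\mathrm{sd}$ is the stationary standard deviation. Effects smaller than two standard deviations lie below the threshold.

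Blanchet et al. use $\theta=5.8$ per hour, $\sigma=165.7$ and $\tau=10$, which gives $\sqrt{\kappa/\gamma}\le0.103$. Every system in Corollary 1 with the same autocovariance rate and the same size of shift, however nonlinear, has a carryover rate between $4.6$ and $5.8$ per hour.

## 5 STATISTICAL INFERENCE

Split the horizon into $n$ intervals of $l$ periods, so $T=nl$. Draw independent fair signs $Z_1,\ldots,Z_n$ and treat interval $j$ when $Z_j=1$. Let $I_j$ be the average reward in interval $j$, set $Z_0=0$, and define
$$\hat\tau=\frac2n\sum_{j=1}^n(Z_{j-1}+Z_j)\Big(I_j-\frac12\Big).$$
This is an inverse-probability estimator of the kind used by Bojinov et al. (2023) and Hu and Wager (2022). Proofs for this section are in Appendix C.

**Theorem 4.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\hat\tau-\tau_T|\le4\sqrt{\frac{l\log(4/\delta)}T}+\frac{4\beta(l)}\delta.$$
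*Under the hypotheses of Theorem 1 or Theorem 2, the choice $l=\lceil(\log T)/(2\lambda)\rceil$ makes the right side $\mathcal O(\sqrt{\log T/T})$ for fixed $\delta$.*

Dropping an incomplete last interval changes $\tau_T$ by at most $2l/T$. The confidence interval can be computed when the constants in the assumptions are known. Its rate is the one Hu and Wager obtain by assuming mixing under both policies.

The next result shows that neither the size restriction nor monotonicity can be removed.

**Theorem 5.** *Let $P_t=\mathcal N(0,1)$ and $Q_t=\mathcal N(\mu,1)$ with $\mu>0$, and put $\kappa=\mu^2/2$. Fix $\gamma>0$, and take $K=1$, $a=1/4$ and $w=0$. Consider either of the following classes:*

*(a) systems satisfying Assumptions 1–3, when $\kappa>\gamma$;*

*(b) systems satisfying Assumptions 2 and 3, for any $\kappa>0$.*

*There is $c>0$ such that the following holds for all large $T$. For every design and every estimator $\tilde\tau$, some system in the class has*
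$$\mathbb P\big(|\tilde\tau-\tau_T|\ge c\big)\ge\tfrac14.$$
*The design may be randomized and adaptive, and all inputs and states may be observed.*

## 6 CONCLUSION

Monotonicity was known to give the direction of switchback bias. We have shown that it also links the size of that bias to a property of the status quo. In the monotone input model, carryover decays exponentially whenever the treatment's Rényi divergence is below the decay rate of the control autocovariance, with regularity conditions when there is feedback. A queue shows that the threshold, and the rate for fixed treatments, cannot be improved. This supports calibrating washout periods from historical autocorrelation and shows how much to allow for the size of the treatment.

The results have limits. Outside the setting of Proposition 1, the autocovariance bound is needed at all lags, and a finite record cannot verify its tail. The analyst must also supply a bound on the treatment's divergence. The best rate for feedback treatments remains open, as does estimability at the boundary $\kappa=\gamma$.

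# Appendix

## A Proofs for Section 3

### A.1 Proof of Lemma 1

We use Harris's inequality: two square-integrable non-decreasing functions of independent real variables have non-negative covariance. It extends from finitely to countably many variables by martingale convergence.

Write $\xi=\xi_{u,i}$ and let $\xi'$ be an independent copy. The functions $g(\xi)=\mathbb E_0[X_s\mid\xi]$ and $h(\xi)=\mathbb E_0[X_t\mid\xi]$ are non-decreasing. Harris's inequality gives $\mathrm{Cov}_0(X_s,X_t\mid\xi)\ge0$, so
$$\mathrm{Cov}_0(X_s,X_t)\ge\mathrm{Cov}(g(\xi),h(\xi))=\tfrac12\,\mathbb E\big[|g(\xi)-g(\xi')|\,|h(\xi)-h(\xi')|\big].$$

We claim that the right side is at least $\frac14\,\mathbb E|g(\xi)-g(\xi')|\;\mathbb E|h(\xi)-h(\xi')|$. If $g$ and $h$ are indicators of upper half-lines with probabilities $x\ge y$, the claim reads $y(1-x)\ge x(1-x)y(1-y)$, which is true. The general case follows by integrating over levels, since
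$$|g(\xi)-g(\xi')|=\int_{\mathbb R}\big|\mathbf 1\{g(\xi)>c\}-\mathbf 1\{g(\xi')>c\}\big|\,dc,$$
and likewise for $h$.

Given $(\xi,\xi')$, the difference $X_s-X_s^{(u,i)}$ has a fixed sign. Hence $\mathbb E|g(\xi)-g(\xi')|=\mathrm{Inf}_{u,i}(s)$, and similarly for $h$. This proves the first statement.

For the second, take an input with nonzero influence and choose $s$ as in Assumption 2. Since $|t-s|\ge t-u-w$, we get $\mathrm{Inf}_{u,i}(t)\le(4K/a)e^{\gamma w}e^{-\gamma(t-u)}$. Now sum over $i$. □

### A.2 Proof of Lemma 2

For $u-1\le v\le t$, let $H_v$ be the function of $\xi_u,\ldots,\xi_v$ obtained by integrating out the later inputs under their control laws. Then $H_t=H$ and $H_{u-1}=\mathbb E_0H$. Let $L_v$ be the density with respect to $P_v$ of the conditional law of $\xi_v$. By Hölder's inequality,
$$\mathbb E[H_v^q\mid\mathcal G_{v-1}]=\int H_v^qL_v\,dP_v\le H_{v-1}^q\Big(\int L_v^\alpha\,dP_v\Big)^{1/\alpha}\le e^{qd}H_{v-1}^q.$$
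Start from $H\le H^q$ and apply this for $v=t,\ldots,u$. □

### A.3 An Expansion over Windows

Let $G$ be either $V_t$ or a 1-Lipschitz real function of $V_t$. For $u\le t$, define
$$\Delta_{u,t}G=\mathbb E_0[G\mid\xi_u,\ldots,\xi_t]-\mathbb E_0[G\mid\xi_{u+1},\ldots,\xi_t].$$
This is a function of the inputs in the window $[u,t]$ only. By martingale convergence,
$$G=\mathbb E_0G+\sum_{u\le t}\Delta_{u,t}G\tag{1}$$
almost surely under control. Under Assumption 4, (1) holds almost surely under every schedule. Indeed, only finitely many periods up to $t$ are treated, so $\mathbb P_z\ll\mathbb P_0$ on $\mathcal F_t$.

Let the superscript $(u)$ denote resampling of all of $\xi_u$. By Assumption 1, resampling one coordinate of $\xi_u$ moves all coordinates of $V_t$ in the same direction. So $\mathbb E_0\|V_t-V_t^{(u,i)}\|=\mathrm{Inf}_{u,i}(t)$. Also $\Delta_{u,t}G=\mathbb E_0[G-G^{(u)}\mid\xi_u,\ldots,\xi_t]$. Resampling the coordinates one at a time gives
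$$\mathbb E_0\|\Delta_{u,t}G\|\le\mathbb E_0\|V_t-V_t^{(u)}\|\le\sum_i\mathrm{Inf}_{u,i}(t).\tag{2}$$

### A.4 Proof of Theorem 1

Let $z,z'$ agree on $(t-k,t]$. Put $G=r_{t,z_t}(V_t)$ and $\bar G=\mathbb E_0[G\mid\xi_{t-k+1},\ldots,\xi_t]$. By (1),
$$G-\bar G=\sum_{j\ge k}\Delta_{t-j,t}G.$$
Each $|\Delta_{t-j,t}G|$ lies in $[0,1]$. By (2) and Lemma 1, its control mean is at most $K_1e^{-\gamma j}$. Lemma 2 gives
$$\mathbb E_z|G-\bar G|\le\sum_{j\ge k}\big(K_1e^{d(j+1)-\gamma j}\big)^q=\frac{(K_1e^d)^q}{1-e^{-\lambda}}e^{-\lambda k},$$
and the same bound holds under $z'$. Because the treatment is fixed, $\bar G$ is independent of $\mathcal F_{t-k}$ and has the same law under both schedules. Thus $\mathbb E_z[\bar G\mid\mathcal F_{t-k}]=\mathbb E_{z'}\bar G$. The triangle inequality completes the proof. □

### A.5 Proof of Theorem 2

Decrease $\varepsilon$, if necessary, so that $\varepsilon\le1/2$ and
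$$d':=d+q^{-1}\log\frac1{1-\varepsilon}<\gamma.$$
Define the residual laws $\widetilde Q_v(\cdot\mid y)=(Q_v(\cdot\mid y)-\varepsilon R_v)/(1-\varepsilon)$. Since $\widetilde Q_v\le Q_v/(1-\varepsilon)$, they satisfy $D_\alpha(\widetilde Q_v\|P_v)\le d'$. They are also $2\Lambda$-Lipschitz in total variation. Put
$$\eta=\frac{\gamma-d'}2,\qquad A=\frac2{1-e^{-\eta}}.$$
Let $z,z'$ agree on $(s,t]$, where $s=t-k$. Values after $t$ are irrelevant, so assume that they agree at all times after $s$.

**Step 1: a coupling.** Take independent Bernoulli$(\varepsilon)$ coins $C_v$ for $v>s$ and independent uniform variables $U_v$ on $[0,1]$ for $v\in\mathbb Z$. Up to time $s$, run two copies $\xi,\xi'$ under $z,z'$, independently of each other and of these variables. For $v>s$, proceed as follows.

- If $z_v=0$, give both copies the same draw from $P_v$.
- If $z_v=1$ and $C_v=1$, give both the same draw from $R_v$.
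- If $z_v=1$ and $C_v=0$, draw from a maximal coupling of $\widetilde Q_v(\cdot\mid V_{v-1})$ and $\widetilde Q_v(\cdot\mid V'_{v-1})$, arranged so that the draws agree whenever $U_v$ exceeds the total variation distance between the two laws.

Each copy then follows its own schedule, also conditionally on both histories at time $s$. In particular,
$$\mathbb E_z[Y_t\mid\mathcal F_s]-\mathbb E_{z'}Y_t=\mathbb E[Y_t-Y_t'\mid\mathcal F_s],$$
so it suffices to bound $\mathbb E|Y_t-Y'_t|$. For $v>s$, the construction ensures that
$$\xi_v=\xi_v'\quad\text{if}\quad C_v=1\ \text{ or }\ U_v>2\Lambda\|V_{v-1}-V'_{v-1}\|.\tag{3}$$

Let $\mathcal G_v$ be generated by *all* the coins, together with both input sequences and the uniform variables up to time $v$. Given $\mathcal G_{v-1}$, the next input of either copy has law $P_v$, $Q_v$, $R_v$ or $\widetilde Q_v$. So Lemma 2 applies to each copy in this filtration, with $d'$ in place of $d$.

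**Step 2: bad intervals.** Write $\Delta_{u,v}$ and $\Delta'_{u,v}$ for the function $\Delta_{u,v}V_v$ evaluated on the two copies. Call an integer interval $[u,v]$ *bad* if
$$\max\big(\|\Delta_{u,v}\|,\|\Delta'_{u,v}\|\big)>e^{-\eta(v-u)}\quad\text{or}\quad U_v\le2\Lambda Ae^{-\eta(v-1-u)}.$$
This event belongs to $\mathcal G_v$. By (2), Lemma 1 and Markov's inequality,
$$\mathbb P_0\big(\|\Delta_{u,v}\|>e^{-\eta(v-u)}\big)\le K_1e^{-(\gamma-\eta)(v-u)}.$$
Since $\gamma-\eta-d'=\eta$, Lemma 2 yields
$$\mathbb P\big([u,v]\text{ is bad}\mid\mathcal G_{u-1}\big)\le B_0e^{-c(v-u)},\tag{4}$$
where $c=q\eta$ and $B_0=2(K_1e^{d'})^q+2\Lambda Ae^\eta$. For disjoint intervals these bounds multiply, conditionally on the coins.

Choose an integer $h\ge1$ so large that
$$4^{2/h}\le e^{c/2}\qquad\text{and}\qquad\sum_{r\ge h}(r+1)B_0e^{-cr/2}\le\tfrac12.\tag{5}$$

**Step 3: merging after a free mark.** Let $N=\lfloor k/(2h)\rfloor$. Call $x\in\{s,s+h,\ldots,s+(N-1)h\}$ a *mark* if $C_{x+1}=\cdots=C_{x+h}=1$. The number $J$ of marks is Binomial$(N,\varepsilon^h)$. Call a mark $x$ *free* if no bad interval contains $[x,x+h]$.

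Let $x$ be a free mark. By (3), the inputs agree on $(x,x+h]$. Suppose they agree on $(x,v]$ for some $v\ge x+h$. Then $\Delta_{u,v}=\Delta'_{u,v}$ for $u>x$, and $[u,v]$ is not bad for any $u\le x$. Hence (1) gives
$$\|V_v-V'_v\|\le2\sum_{u\le x}e^{-\eta(v-u)}=Ae^{-\eta(v-x)}.\tag{6}$$
The interval $[x,v+1]$ is not bad either, so $U_{v+1}>2\Lambda Ae^{-\eta(v-x)}$. By (3), the inputs agree at $v+1$. By induction, (6) holds for all $v\ge x+h$. Since $t\ge x+h$ and $t-x\ge k/2$, the existence of a free mark implies $|Y_t-Y'_t|\le Ae^{-\eta k/2}$.

**Step 4: a free mark is likely.** Condition on the coins, which fixes the marks. Suppose no mark is free. Then every mark lies in a bad interval $[u,v]$ of length $v-u\ge h$.

Take a minimal finite family of such intervals covering the marks, ordered by left endpoint. By minimality, the right endpoints also increase. Moreover, the $j$th and $(j+2)$th intervals are disjoint, since otherwise their union would contain the $(j+1)$th. So either the odd or the even members form a disjoint family of bad intervals containing at least $J/2$ marks.

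Let $|I|$ be the length of an interval and $\nu(I)$ the number of marks in it. A disjoint family with at least $J/2$ marks has $\prod_I4^{\nu(I)}\ge2^J$. A union bound using (4) therefore gives
$$\mathbb P(\text{no free mark}\mid C)\le2^{-J}\sum_{\mathcal I}\prod_{I\in\mathcal I}4^{\nu(I)}B_0e^{-c|I|}.$$
Here $\mathcal I$ ranges over disjoint families of intervals, each of length at least $h$ and each containing a mark.

Marks are at least $h$ apart, so $\nu(I)\le2|I|/h$. By (5), each factor is at most $B_0e^{-c|I|/2}$. Assign each interval to its first mark. Disjoint intervals receive different marks, and a given mark lies in $r+1$ intervals of length $r$. Thus
$$\mathbb P(\text{no free mark}\mid C)\le2^{-J}\Big(1+\sum_{r\ge h}(r+1)B_0e^{-cr/2}\Big)^J\le\Big(\frac34\Big)^J.$$
Averaging over the coins and using Step 3, we obtain
$$\beta(k)\le\big(1-\varepsilon^h/4\big)^{\lfloor k/(2h)\rfloor}+Ae^{-\eta k/2}.\qquad\square$$

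### A.6 Proof of Proposition 1

Let $z^{[u]}$ agree with $z$ from period $u$ on and equal control before $u$. Put $G=r_{t,z_t}(V_t)$. Let $L_v=(dQ_v/dP_v)(\xi_v)$ if $z_v=1$, and $L_v=1$ otherwise. For $1\le u\le t-k$,
$$\mathbb E_{z^{[u]}}Y_t-\mathbb E_{z^{[u+1]}}Y_t=\mathbb E_0\big[L_u\cdots L_t\,(G-G^{(u)})\big],$$
because $G^{(u)}$ does not depend on $\xi_u$ and $\mathbb E_0L_u=1$.

By the Markov recursion, $G=G^{(u)}$ outside the event $E=\{V_{u+k}\ne V_{u+k}^{(u)}\}$. States are integer vectors, so (2) and Lemma 1 give $\mathbb P_0(E)\le4mc_k/a$. Integrate out the factors after $u+k$ and apply Hölder's inequality. The displayed difference is then at most
$$\mathbb E_0[L_u\cdots L_{u+k}\mathbf 1_E]\le\big(4mc_ke^{d(k+1)}/a\big)^q$$
in absolute value. Sum over $u$ and do the same for $z'$. The two sums end at schedules that agree up to time $t$, which gives the result. □

## B Proofs for Section 4

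### B.1 Proof of Theorem 3

Put $s=\psi'(\alpha)\ge\kappa>0$ and $\zeta_t=\log\ell(\xi_t)-s$. Let $S_j=\zeta_t+\cdots+\zeta_{t-j+1}$, with $S_0=0$, and let $M_k=\max_{0\le j\le k}S_j$. Then
$$W_t=\sup_{j\ge0}S_j=\max(M_k,\,S_k+W_{t-k}).$$
Let $\widetilde P$ have density $\ell^\alpha e^{-\psi(\alpha)}$ with respect to $P$. Under $\widetilde P$, the increment $\zeta_t$ has mean zero and finite positive variance. The numbers $\gamma_\alpha$ and $\lambda_\alpha$ are the relative entropies of $\widetilde P$ from $P$ and from $Q$, respectively. So $\gamma_\alpha>0$, and $\lambda_\alpha>0$ when $\alpha>1$.

**The assumptions.** Assumption 1 holds because $\ell$ is non-decreasing. Under control the walk has negative drift, so $\mathbb P_0(W_{t-1}=0)>0$. On this event $Y_t=\mathbf 1\{\zeta_t>0\}$, which is not constant. This gives Assumption 2 with $w=0$.

Next, $\mathbb E_0e^{\alpha\zeta_t}=e^{-\gamma_\alpha}$. The variable $\mathbf 1\{M_k>0\}$ is independent of $Y_{t-k}$. It differs from $Y_t$ with probability at most
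$$\sum_{j>k}\mathbb P_0(S_j>0)\le\sum_{j>k}e^{-\gamma_\alpha j}.$$
This bounds $|\mathrm{Cov}_0(Y_{t-k},Y_t)|$ and proves Assumption 3.

**Part (a).** The formula for $\lambda_\alpha$ follows from $D_\alpha(Q\|P)=\psi(\alpha)/(\alpha-1)$. Theorem 1 gives $b(k)=\mathcal O(e^{-\lambda_\alpha k})$.

For the lower bound, note that $s>\kappa$, so the walk also has negative drift under $Q$. Let $W^0$ and $W^1$ be the stationary workloads under $P$ and $Q$. Define
$$g(x)=\mathbb P(W^1>x)-\mathbb P(W^0>x),\qquad x\ge0.$$
Let $N$ be the first $j$ with $S_j>x$. Changing measure at $N$ gives
$$\mathbb P(W^1>x)=\mathbb E_P\big[e^{S_N+sN};\,N<\infty\big]\ge e^s\,\mathbb P(W^0>x).$$
Choose $x_0>0$ with $\pi:=P(\zeta_t>x_0)>0$. Then $\mathbb P(W^0>x)\ge\pi^{1+x/x_0}$. Hence $g(x)\ge c_1e^{-c_2x}$ for positive constants $c_1,c_2$.

Compare two schedules that treat the last $k$ periods. The first uses control at all earlier times, and the second treats $j$ further periods immediately before. As $j\to\infty$, the law of $W_{t-k}$ under the second schedule converges in total variation to that of $W^1$. Also, $Y_t=0$ exactly when $M_k=0$ and $W_{t-k}\le-S_k$. Therefore
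$$b(k)\ge\mathbb E_Q\big[g(-S_k);\,M_k=0\big].$$
The density of $Q^{\otimes k}$ with respect to $\widetilde P^{\otimes k}$ is $e^{-(\alpha-1)S_k-\lambda_\alpha k}$, which is at least $e^{-\lambda_\alpha k}$ when $S_k\le0$. Thus
$$b(k)\ge c_1e^{-c_2\sqrt k}\,e^{-\lambda_\alpha k}\,\widetilde P\big(M_k=0,\ S_k\ge-\sqrt k\big).$$

If $S_k\le0$, rotating the increments cyclically to start just after a maximal partial sum makes every partial sum non-positive. The last probability is therefore at least $k^{-1}\widetilde P(-\sqrt k\le S_k\le0)$. By the central limit theorem, this is of order $1/k$. So $b(k)\ge e^{-\lambda_\alpha k-o(k)}$.

**Part (b).** When $\alpha=1$, the increments are non-degenerate with mean zero under $Q$. After $j$ treated periods the workload tends to infinity in probability as $j\to\infty$. Follow these periods by $k$ control periods. The final mean reward tends to one. Comparison with pure control gives $b(k)\ge\mathbb P_0(W_t=0)>0$ for every $k$. □

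### B.2 Proof of Corollary 1

**Lower bound.** Assumption 2 is automatic, Assumption 3 holds for every $\gamma\in(0,\gamma^*)$, and $D_\alpha(Q\|P)=\alpha\kappa$. For $\kappa<\gamma<\gamma^*$, Theorem 1 with $\alpha=\sqrt{\gamma/\kappa}$ gives $\lambda^*\ge(\sqrt\gamma-\sqrt\kappa)^2$. Let $\gamma\uparrow\gamma^*$. If $\gamma^*\le\kappa$, the bound is trivial.

**Upper bound.** Let $g(x)=\mathbb E_0[Y_t\mid\xi_{t-k,i}=x]$, and let $\Phi$ be the standard normal distribution function. Compare pure control with treatment in period $t-k$ alone. By monotonicity, the effect is at least that of shifting coordinate $i$ only. Thus
$$b(k)\ge\int\big[\Phi(x)-\Phi(x-\mu_i)\big]\,dg(x),\qquad\text{while}\qquad\mathrm{Inf}_{t-k,i}(t)=2\int\Phi(x)(1-\Phi(x))\,dg(x).$$
The ratio $[\Phi(x)-\Phi(x-\mu_i)]/[\Phi(x)(1-\Phi(x))]$ is positive and continuous. It tends to $1$ at $-\infty$ and to $\infty$ at $+\infty$, so it is bounded away from zero. Hence $\sum_i\mathrm{Inf}_{t-k,i}(t)\le Cb(k)$ for a constant $C$.

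The part of (1) with $u>t-k$ is independent of $Y_{t-k}$. So (2) gives
$$\mathrm{Cov}_0(Y_{t-k},Y_t)\le C\sum_{j\ge k}b(j),$$
and therefore $\gamma^*\ge\lambda^*$.

**Attainment.** Fix $\gamma>\kappa$. For the system
$$Y_t=(1-e^{-\gamma})\sum_{j\ge0}e^{-\gamma j}\mathbf 1\{\xi_{t-j}>0\},$$
both the autocovariance and $b(k)$ are positive multiples of $e^{-\gamma k}$. This attains the upper endpoint.

For the queue with $\alpha=\sqrt{\gamma/\kappa}$, we have $\psi(\alpha)=\alpha(\alpha-1)\kappa$. Theorem 3 gives $\gamma^*\ge\gamma$ and $\lambda^*=(\sqrt\gamma-\sqrt\kappa)^2$. The lower bound then forces $\gamma^*=\gamma$, so the queue attains the lower endpoint. □

## C Proofs for Section 5

### C.1 Proof of Theorem 4

Let $\chi_j=2(Z_{j-1}+Z_j)(I_j-\frac12)\in[-2,2]$ and $\tau^{(j)}=\mathbb E_1I_j-\mathbb E_0I_j$. Let $\mathcal H_j$ be generated by the signs and inputs through interval $j$, with $\mathcal H_0=\mathcal F_0$ and $\mathcal H_{-1}$ trivial. Put $e_j=\mathbb E[\chi_j\mid\mathcal H_{j-2}]$. Then $e_1=\tau^{(1)}$, and for $j\ge2$,
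$$e_j=\mathbb E[I_j\mid\mathcal H_{j-2},Z_{j-1}=Z_j=1]-\mathbb E[I_j\mid\mathcal H_{j-2},Z_{j-1}=Z_j=-1].$$
Every period of interval $j$ comes more than $l$ periods after the end of interval $j-2$. Conditioning on the earlier signs and using Definition 1 gives $\mathbb E|e_j-\tau^{(j)}|\le2\beta(l)$. By Markov's inequality, $|n^{-1}\sum_je_j-\tau_T|\le4\beta(l)/\delta$ with probability at least $1-\delta/2$.

Let $M=\sum_j(\chi_j-e_j)$. Its odd terms form a martingale difference sequence, and so do its even terms. Each term has conditional range at most $4$. Hoeffding's lemma and the Cauchy–Schwarz inequality give $\mathbb Ee^{xM}\le e^{4nx^2}$ for all real $x$. Hence $\mathbb P(|M|>y)\le2e^{-y^2/(16n)}$. Take $y=4\sqrt{n\log(4/\delta)}$ and combine the two bounds.

For the last statement, the given choice of $l$ makes $\beta(l)=\mathcal O(T^{-1/2})$. □

### C.2 Proof of Theorem 5

Let $\rho\in(0,1)$ be a constant chosen below, and put $N=\lfloor(1-\rho)T\rfloor$. For an event $E$ determined by $\xi_1,\ldots,\xi_N$, define
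$$Y_t=X_t=V_t=\tfrac12\mathbf 1\{\xi_t>0\}+\tfrac12\mathbf 1\{N<t\le T\}\big(x\,\mathbf 1_{E^c}+y\,\mathbf 1_E\big).$$
Systems 0, 1 and 2 have $(x,y)=(0,1)$, $(\frac12,1)$ and $(0,\frac12)$, respectively. In each, $\xi_t$ has influence $1/4$ on $X_t$, so Assumption 2 holds. All variances are at most one. For $s<t$, the control covariance vanishes unless $s\ge1$ and $N<t\le T$, and in that case its absolute value is at most $\mathbb P_0(E)$.

**Class (a).** Choose $\rho$ with $(1-\rho)\kappa>\gamma$, and set
$$E=\Big\{\sum_{t=1}^N(\mu\xi_t-\kappa)\ge\gamma T\Big\}.$$
This event is increasing, so Assumption 1 holds. The sum is a log likelihood ratio, so Markov's inequality gives $\mathbb P_0(E)\le e^{-\gamma T}$. This proves Assumption 3. The law of large numbers gives $\mathbb P_1(E)\to1$.

**Class (b).** Set
$$E=\Big\{\sum_{t=1}^N\xi_t^2\ge N(1+\mu^2/2)\Big\}.$$
Again $\mathbb P_1(E)\to1$. A Chernoff bound gives $\mathbb P_0(E)\le e^{-c_0N}$, where $c_0>0$ depends only on $\mu$. Under control, $E$ is independent of the signs of the inputs. So only pairs $s,t\in(N,T]$ have nonzero covariance at a positive lag. Choose $\rho$ with $c_0(1-\rho)>\gamma\rho$. Then Assumption 3 holds for all large $T$.

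**Indistinguishability.** In both classes, the value of $\tau_T$ in system 0 exceeds its value in each of the other two systems by
$$\frac{T-N}{4T}\big(\mathbb P_1(E)-\mathbb P_0(E)\big),$$
which is at least $\rho/8$ for large $T$.

The three systems generate identical data through period $N$. Under any design, $E$ therefore has the same probability in all three. On $E$, systems 0 and 1 generate identical data throughout. On $E^c$, systems 0 and 2 do. One of these two events has probability at least $1/2$. On that event, every estimate is at distance at least $\rho/16$ from one of the two corresponding effects. So one of those two systems has $\mathbb P(|\tilde\tau-\tau_T|\ge\rho/16)\ge1/4$. □
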